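# An asymptotic (3/2 + ε)-approximation algorithm for the stochastic Traveling Salesperson Problem for Dubins' vehicle

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study the shortest tour of curvature at most $1/\rho$ through $n$ independent random points in the plane. The radius $\rho>0$ is fixed, and the points have a known density that is continuous on a compact convex region and zero outside it. For each such density, each $\rho$ and each $\varepsilon>0$, we give a randomized algorithm whose tour is at most $3/2+\varepsilon$ times as long as the optimal one, with high probability as $n\to\infty$. It uses $O(n^2)$ real-number operations in expectation. The earlier guarantee for uniform points in a rectangle exceeds 22 and grows without bound with $\rho$. In that setting we also lower the leading constant in the bound on the tour length from 24 to 1.6.

## I. INTRODUCTION

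Random instances of the Euclidean Traveling Salesperson Problem (TSP) are well understood. The shortest tour through $n$ uniform points in a square has length asymptotic to a multiple of $\sqrt n$ [1], and dissecting the square gives nearly optimal tours [2]. Much less is known for Dubins' vehicle [3], which moves forward along paths of curvature at most $1/\rho$. This version of the problem, the DTSP, is a standard model for routing fixed-wing aircraft, and it is NP-hard [4]. A direct dissection fails, because the vehicle cannot turn around inside a small cell.

Savla, Frazzoli and Bullo [5] proved that their RECURSIVE BEAD-TILING ALGORITHM visits $n$ uniform points in a $W\times H$ rectangle with a tour of length $O(n^{2/3})$, which is the optimal order. The journal version [6] (see also [7]) gives the asymptotic bound
$$24\,(\rho WH)^{1/3}\Big(1+\frac{7\pi\rho}{3W}\Big)n^{2/3}.\tag{1}$$
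The lower bound $\frac34(3\rho WH)^{1/3}n^{2/3}\approx1.08\,(\rho WH)^{1/3}n^{2/3}$ on the expected optimum is stated in [6], [8]. Together these give a ratio above $22(1+7\pi\rho/(3W))$, and we know of no better guarantee. We do not rely on the constant 1.08. Its derivation (cf. [7, Theorem 3.1]) takes the heading at a target to be independent of the other targets, which need not hold on an optimal tour.

The order of growth was later determined for general dynamics [9]. Adler, Gal and Karaman [10] treated non-uniform densities. Their upper bound matches the dependence of their lower bound on the density only for vehicles that can reverse, so it does not cover Dubins' vehicle.

This article makes three contributions. Let $\rho$ be fixed, and let the density $f$ be continuous on a compact convex region and zero outside it.

1. We define a number $\Lambda_\rho(f)$ by a linear program over closed curves. With high probability every tour has length at least $(\Lambda_\rho(f)-\varepsilon)n^{2/3}$ (Theorem 2.5).
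2. We give an algorithm, designed for the given $f,\rho,\varepsilon$, whose tour has length at most $(\frac32\Lambda_\rho(f)+\varepsilon)n^{2/3}$ with high probability. Its ratio is therefore $3/2+\varepsilon$, however large $\rho$ is compared with the region (Theorem 2.10).
3. For uniform points in a rectangle, we replace 24 by 1.6 in (1), and we prove the lower bound $0.97(\rho WH)^{1/3}n^{2/3}$ (Theorem 2.12).

The factor $3/2$ has a simple origin. Among Poisson points of intensity $n\lambda$, the best path collects a number of points per unit length proportional to $(n\lambda)^{1/3}$. No tour can beat this rate at $\lambda=f$. Our algorithm makes passes in random directions, and we show that each pass sees the remaining points as a Poisson process again. It therefore collects at almost the best rate for the remaining density, and $\int_0^f\lambda^{-1/3}d\lambda=\frac32f^{2/3}$.

Several ingredients have precedents. Thin cells strung along a path, and their recursive enlargement, come from [5]. Bounding tours through the number of points that one path can collect is the method of [9], [10], which uses a discretization from [11]. Our collection rate is an analogue of the constant for longest convex chains [12], [13]. The analysis in small phases is inspired by Rödl's nibble [14] and its branching-process treatment by Spencer [15].

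*Notation*

A *Dubins path* is a unit-speed $C^1$ curve whose tangent is $(1/\rho)$-Lipschitz. Two configurations (position and heading) at distance $d$ can be joined by such a path of length at most $d+O(\rho)$. We write $\mathrm{DTSP}_\rho(P)$ for the infimum of the lengths of closed Dubins paths through $P$. The length of a curve $\gamma$ is $|\gamma|$, and its signed curvature is $\kappa$. A bound on $v''$ means that $v'$ is Lipschitz and that the bound holds almost everywhere.

*With high probability* (w.h.p.) means with probability $1-O(n^{-2})$. For the Mecke formula and the Laplace functional of a Poisson process, see [16].

## II. THE STOCHASTIC DTSP

Let $\mathcal Q\subset\mathbb R^2$ be compact and convex, with the origin in its interior. Throughout, $f$ is a probability density that is continuous on $\mathcal Q$ and zero elsewhere, and $P=\{p_1,\dots,p_n\}$ is an independent sample from $f$. We fix a continuous, compactly supported $\bar f\ge0$ that equals $f$ on $\mathcal Q$.

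All theorems are invariant under rescaling the plane, so we take $\rho=1$ in lemmas and proofs. We put $\ell=n^{-1/3}$.

### A. A lower bound

*1) The collection rate:* Let $|\kappa|\le1$ and $T>0$. A finite set is *$\kappa$-feasible* on $[0,T]$ if it lies on the graph of a function $v:[0,T]\to\mathbb R$ such that
$$v(0)=v'(0)=v(T)=v'(T)=0,\qquad |\kappa+v''|\le1 .$$
Here $v$ models a small deviation from a curve of curvature $\kappa$. Note that $|v|\le T^2$.

Let $F_\kappa(T)$ be the expected size of a largest $\kappa$-feasible subset of a planar Poisson process of intensity one. The *collection rate* is
$$c(\kappa)=\sup_{T>0}F_\kappa(T)/T .$$

*Lemma 2.1: (Volume of feasible sequences)* Fix $v(0)$, $v'(0)$ and $k\ge1$. Consider the sequences $(u_i,v_i)_{i\le k}$, with $0<u_1<\dots<u_k<T$, that lie on a graph having these initial data and $|v''|\le1$. They form a set of volume $\frac12(4T^3)^k/(3k)!$.

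*Proof:* After a shear, $v(0)=v'(0)=0$, so $v_i=\int(u_i-t)_+v''(t)\,dt$. For fixed $(u_i)$, the possible vectors $(v_i)$ form a zonoid. By the standard formula, its volume is
$$2^k\int_{0<t_1<\dots<t_k<T}\big|\det[(u_i-t_j)_+]\big|\,dt .$$
Write $(u-t)_+=\int 1_{t<z}1_{z<u}\,dz$. By the Cauchy–Binet formula, the determinant equals
$$\int_{z_1<\dots<z_k}\det[1_{t_j<z_l}]\,\det[1_{z_l<u_i}]\,dz .$$
Almost everywhere, the first factor is the indicator of $t_1<z_1<t_2<\dots<t_k<z_k$, and the second is that of $z_1<u_1<z_2<\dots<z_k<u_k$. Integrating over $t$ and $u$ leaves the Dirichlet integral
$$2^k\int_{0<z_1<\dots<z_k<T} z_1(T-z_k)\prod_{l=2}^k(z_l-z_{l-1})^2\,dz=\frac{2^{2k-1}T^{3k}}{(3k)!}.\qquad∎$$

*Lemma 2.2: (Properties of the rate)*

(i) At intensity $\lambda>0$, the expected size of a largest $\kappa$-feasible subset is $F_\kappa(\lambda^{1/3}T)$.

(ii) If $a\ge1$ and $|\kappa'-a\kappa|\le a-1$, then $F_{\kappa'}(T)\le F_\kappa(a^{1/3}T)$ and $c(\kappa')\le a^{1/3}c(\kappa)$.

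(iii) The function $c$ is bounded. For $\kappa\in(-1,1)$, it is positive and continuous, $F_\kappa(T)$ is jointly continuous, and $F_\kappa(T)/T\to c(\kappa)$ locally uniformly as $T\to\infty$.

*Proof:* The map $(u,v)\mapsto(\lambda^{1/3}u,\lambda^{2/3}v)$ preserves $v''$ and multiplies area by $\lambda$. This gives (i). In (ii), $|\kappa'+v''|\le1$ implies $|\kappa+v''/a|\le1$. Apply the map $(u,v)\mapsto(u,v/a)$ and use (i).

Concatenation shows that $F_\kappa$ is superadditive, so $F_\kappa(T)/T\to c(\kappa)$. By Lemma 2.1, a feasible $k$-set exists with probability at most $(4T^3)^k/(3k)!$. Hence $c\le4^{1/3}e/3$. For $|\kappa|<1$ we have $F_\kappa(1)>0$, so $c(\kappa)>0$.

The expectation in (i) is continuous in $\lambda$, so $F_\kappa$ is continuous in $T$. Finally, if $|\kappa|,|\kappa'|\le\kappa_*<1$ and $|\kappa-\kappa'|\le(a-1)(1-\kappa_*)$, then (ii) applies in both directions. Taking $a$ close to 1 proves the remaining claims. ∎

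*2) The linear program:* A *loop* is a closed regular $C^2$ curve with $|\kappa|<1/\rho$. It may intersect or retrace itself. A *price* is a continuous, compactly supported function $\varphi\ge0$ such that
$$\int_\gamma\varphi\;c(\rho\kappa)\,ds\le|\gamma|\quad\text{for every loop }\gamma.\tag{2}$$
For bounded, compactly supported $D\ge0$, let $\|D\|=\sup_\varphi\int\varphi D$, where $\varphi$ ranges over prices. This functional is monotone and sublinear. Define
$$\Lambda_\rho(f)=\rho^{1/3}\,\|f^{2/3}\| .\tag{3}$$
We write $\Lambda=\Lambda_1(f)$.

Consider a closed $C^1$, piecewise $C^2$ curve with $\sup|\kappa|<1$. Its mollifications are eventually loops. They converge in $C^1$, and their curvatures converge boundedly almost everywhere. So (2) holds for such curves too.

*Lemma 2.3: (Rectangles and dilations)* The indicator of a $W\times H$ rectangle has norm at most $H(W+7\pi/3)/c(0)$. For $a\ge1$, $\|D(\cdot/a)\|\le a^{7/3}\|D\|$. Moreover, $0<\Lambda<\infty$.

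*Proof:* Three arcs of radius $r>1$, with angles $\pi/3,5\pi/3,\pi/3$, reverse the heading at a point. Apply (2) to the curve that runs back and forth along a horizontal section of the rectangle, and let $r\downarrow1$. The integral of $\varphi$ over the section is then at most $(W+7\pi/3)/c(0)$. This proves the first claim and that $\Lambda<\infty$. Since $c$ is bounded, $\Lambda>0$.

Lemma 2.2(ii) gives $c(\kappa)\le a^{1/3}c(\kappa/a)$. Applying (2) to $a\gamma$ then shows that $a^{-1/3}\varphi(a\,\cdot)$ is a price whenever $\varphi$ is. The second claim follows by a change of variables. ∎

*3) Discretizing short paths:* Put $h=\ell\log^2n$. For $\theta\in h\mathbb Z\cap[0,2\pi)$, let $(x,y)$ be Cartesian coordinates rotated by $\theta$, and set
$$u=\frac x\ell,\qquad v=\frac{y}{(1+h)\ell^2},\qquad\text{so that}\quad dx\,dy=\frac{1+h}{n}\,du\,dv .$$
A *window* $\omega$ consists of such a $\theta$ and two integer triples $(u_i,v_i,v_i')$, $i=0,1$. Its *arcs* are the graphs over $[u_0,u_1]$ with $|v''|\le1$ that have these heights and slopes at the ends. Its width is $T_\omega=u_1-u_0$, and its curvature is $\kappa_\omega=(v_1'-v_0')/T_\omega$.

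*Lemma 2.4: (Windows)* There is a deterministic family of $n^{O(1)}$ windows, each of width $\log^2n+O(1)$, with the following property. Every Dubins path of length $h$ that meets $\mathcal Q$ is part of an arc of some window $\omega$ in the family. All arcs of $\omega$ stay within distance $O(h)$ of the path, and $\kappa_\omega$ differs from the mean curvature of the path by $o(1)$, uniformly.

*Proof:* Choose $\theta$ within $h$ of the initial heading. The path is then a graph with $y'=O(h)$ and $|y''|\le1+O(h^2)$, so $|v''|\le1$. Its extent in $u$ is $\log^2n+o(1)$. If its mean curvature is $\bar\kappa$, then $v'$ changes by $\bar\kappa\log^2n+o(1)$ along it.

At each end, continue the graph along its tangent to an integer abscissa between 4 and 5 units away. Round the height and slope there to the nearest integers. The cubic correction that achieves this rounding has second derivative at most $3/16+1/2<1$ in absolute value.

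Let the family consist of all windows obtained in this way. The integers involved are polynomially bounded in $n$, and the other claims follow from the estimates above. ∎

*Theorem 2.5: (Lower bound)* For every $\rho>0$ and $\varepsilon>0$, w.h.p.
$$\mathrm{DTSP}_\rho(P)\ge(\Lambda_\rho(f)-\varepsilon)\,n^{2/3}.$$

*Proof:* Fix a price $\varphi$ and $\delta>0$, and let $a=1+\delta$. For a window $\omega$ of the family, let $z_\omega$ be its initial point and $N_\omega$ the largest number of targets on one of its arcs.

We first bound $\mathrm E N_\omega$. Except with exponentially small probability, $P$ can be embedded in a Poisson process of intensity $anf$. On the arcs of $\omega$, in the coordinates $(u,v)$, this intensity is at most $\lambda=a(\bar f(z_\omega)+\delta)$ for large $n$. So consider a homogeneous process of intensity $\lambda$.

Subtract from each arc the parabola with the same initial data and second derivative $\kappa_\omega$. This shear preserves area, and the resulting graphs have slope zero at both ends and a common final height. Any such graph, followed by the mirror image of any other, is admissible in the definition of $\kappa_\omega$-feasibility on an interval of length $2T_\omega$. Twice the expected maximum is therefore at most $F_{\kappa_\omega}(2\lambda^{1/3}T_\omega)$, and
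$$\mathrm EN_\omega\le\lambda^{1/3}T_\omega\,c(\kappa_\omega)+o(1).$$

The size $N$ of a largest subset of an independent sample having a hereditary property satisfies, by [17],
$$\Pr[N\ge \mathrm EN+r]\le\exp\big(-r^2/(2\mathrm EN+2r/3)\big).$$
For $N=N_\omega$ and $r=\delta T_\omega$, this is $e^{-\Omega(\log^2n)}$. So w.h.p. $N_\omega\le\mathrm EN_\omega+\delta T_\omega$ for all windows of the family. Assume that this event holds.

Let $\sigma$ be any Dubins tour through $P$, of length $L$, parametrized periodically by arclength. Let $\bar\kappa(s)$ be its mean curvature on $[s,s+h]$, and define
$$\gamma(s)=\frac ah\int_s^{s+h}\sigma(t)\,dt .$$
This curve is $C^2$, and
$$\gamma=a\sigma+O(h),\qquad\gamma'=a\sigma'+O(h),\qquad\gamma''=a\bar\kappa\,(\sigma')^\perp+O(h).$$
Its curvature is $\kappa_\gamma=\bar\kappa/a+O(h)$. For large $n$ it is therefore a loop, with speed between 1 and $a$.

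Let $N(s)$ be the number of targets on $\sigma([s,s+h])$. If this piece meets $\mathcal Q$, its window satisfies $|\kappa_\omega-a\kappa_\gamma(s)|=o(1)$. Lemma 2.2(ii) then gives, for all $s$,
$$N(s)\le\frac h\ell\Big[a^{2/3}\big(\bar f(\sigma(s))+\delta\big)^{1/3}c(\kappa_\gamma(s))+2\delta\Big].$$
Put $\psi=\varphi/(\bar f+\delta)^{1/3}$. Each target is counted in $N(s)$ for a set of $s$ of measure at least $h$. Hence
$$\sum_i\psi(p_i)\le\frac1h\int_0^L\big(\psi(\sigma)+o(1)\big)N\,ds\le\frac1\ell\int_0^L\Big[a^{2/3}\varphi(\sigma)c(\kappa_\gamma)+2\delta^{2/3}\max\varphi+o(1)\Big]ds .$$

As $\delta\to0$, $\sup_x|\varphi(ax)-\varphi(x)|\to0$. We may thus replace $\varphi(\sigma)$ by $\varphi(\gamma)$ and apply (2). The right side becomes at most $n^{1/3}L(1+e_\delta+o(1))$, where $e_\delta$ depends only on $\varphi,\delta$ and tends to zero with $\delta$.

By Hoeffding's inequality, the left side is w.h.p. at least $n(\int\psi f-\delta)$. Since $\int\psi f\to\int\varphi f^{2/3}$ as $\delta\to0$, it suffices to take $\varphi$ nearly optimal in (3) and then $\delta$ small. ∎

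### B. A constructive upper bound

Fix $\varepsilon\in(0,1)$. The vehicle will follow many randomly displaced copies of one loop, with small deviations to collect targets.

*1) The template loop:* Let $\nu$ be a law on the rigid motions $g:x\mapsto R_\theta x+z$, with a continuous, compactly supported density in $(\theta,z)$. For each $x$, the pair $(\theta,g^{-1}x)$ has a density bounded uniformly in $x$. The point $g^{-1}x$ has a density $\chi(x,\cdot)$, and $\chi$ is jointly continuous. For a loop $\gamma$, put
$$w_\gamma(x)=\frac1{|\gamma|}\int_\gamma\chi(x,\gamma(s))\,c(\kappa(s))\,ds .$$

*Lemma 2.6: (Template)* There exist $a>1$, a continuous $\lambda_0\ge af$ supported in $2\mathcal Q$, a law $\nu$ as above, and a smooth loop $\gamma$ such that:

(i) $(\Lambda+\varepsilon)\,w_\gamma\ge\lambda_0^{2/3}$ everywhere;

(ii) for $g,g'$ in the support of $\nu$, the initial configurations of $g\gamma$ and $g'\gamma$ can be joined by a Dubins path of length at most $\varepsilon|\gamma|$;

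(iii) $\gamma$ has finitely many self-intersections, all transversal.

*Proof:* Let $\lambda_0$ be $a\bar f$ times a continuous cutoff that equals 1 on $\mathcal Q$ and vanishes outside $a\mathcal Q$. Put $D=\lambda_0^{2/3}$ and $A=\Lambda+\varepsilon$. As $a\downarrow1$,
$$D\le f(\cdot/a)^{2/3}+o(1)\,1_{2\mathcal Q}.$$
By Lemma 2.3, we can fix $a\in(1,2)$ and $\delta>0$ so that $D'=D+\delta1_{3\mathcal Q}$ has $\|D'\|<A$. Choose $\nu$ supported so near the identity that $D'(g^{-1}x)\ge D(x)$ for all $x\in2\mathcal Q$.

The closure of the set of all $w_\gamma$ in $C(2\mathcal Q)$ is convex. Indeed, we can traverse two loops many times each, connect them by two fixed paths of curvature at most $1/2$, and mollify.

Suppose that no loop satisfies $Aw_\gamma>D$ on $2\mathcal Q$. Separate the functions $Aw_\gamma-D$ from the open cone of positive functions by the Hahn–Banach theorem. This yields a probability measure $\mu$ on $2\mathcal Q$ with
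$$A\int w_\gamma\,d\mu\le E:=\int D\,d\mu\quad\text{for all loops }\gamma .$$
The left side is positive for some loop, so $E>0$. Thus $\varphi(u)=(A/E)\int\chi(x,u)\,d\mu(x)$ is a price. But
$$\int\varphi D'=\frac AE\iint D'(g^{-1}x)\,d\nu(g)\,d\mu(x)\ge A,$$
which contradicts $\|D'\|<A$.

So some loop satisfies $Aw_\gamma>D$ on $2\mathcal Q$. Traversing it many times changes neither $w_\gamma$ nor the initial configuration, and it gives (ii) with room to spare. Smooth curves satisfying (iii) are dense in $C^2$, and a small enough perturbation preserves (i) and (ii). ∎

These objects do not depend on $n$. From now on $\gamma$ is parametrized by arclength, $\mathbf n$ is its left unit normal, and $\kappa_*=\max|\kappa|<1$.

*2) The basic geometric construction:* Let $T$ be a constant, chosen below, and let $K=[0,T)\times[-T^2,T^2]$. For $0\le j<\lfloor|\gamma|/(T\ell)\rfloor$, set $s_j=jT\ell$, $\kappa_j=\kappa(s_j)$ and
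$$\Phi_j(u,v)=\gamma(s_j+\ell u)+(1-\sqrt\ell)\,\ell^2v\,\mathbf n(s_j+\ell u).$$
The sets $\Phi_j(K)$ are the *boxes* of $\gamma$. By Lemma 2.6(iii), only $O(1)$ boxes meet another box, and we discard them. The boxes of a copy $g\gamma$ are the sets $g\Phi_j(K)$. For large $n$ the following properties hold.

(P1) The map $\Phi_j$ is injective on $K$, with Jacobian $(1+o(1))/n$. Each box lies in an $O(\ell)\times O(\ell^2)$ rectangle whose axis is parallel to $\gamma'(s_j)$. A disc of radius $O(\ell)$ meets $O(1)$ boxes, and the boxes have total area $O(\ell^2)$.

(P2) If $A\subset K$ is $\kappa_j$-feasible, some Dubins path of length $(1+o(1))T\ell$ passes through $\Phi_j(A)$ and has the same end configurations as $\gamma|_{[s_j,s_{j+1}]}$.

For (P2), take the image of a graph $v$ witnessing feasibility. Its normal displacement from $\gamma$ is $O(\ell^2)$, with derivative $O(\ell)$. Its curvature is therefore $\kappa_j+(1-\sqrt\ell)v''+O(\ell)$. In absolute value this is at most $1-(1-\kappa_*)\sqrt\ell+O(\ell)\le1$.

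For finite $A\subset K$, let $\mathrm{Sel}_\kappa(A)$ be a largest $\kappa$-feasible subset, with ties broken lexicographically. Let $\Pi_\lambda$ be a Poisson process of intensity $\lambda\ge0$ on $K$, and define
$$\beta_\kappa(\lambda,\xi)=\Pr\big[\xi\in\mathrm{Sel}_\kappa(\Pi_\lambda\cup\{\xi\})\big],\qquad b_\kappa(\lambda)=\int_K\beta_\kappa(\lambda,\xi)\,d\xi .$$
The Mecke formula gives
$$\lambda\,b_\kappa(\lambda)=F_\kappa(\lambda^{1/3}T)\qquad(\lambda>0).\tag{4}$$
The function $b$ is bounded, and it is Lipschitz in $\lambda$ uniformly in $\kappa$. By (4) and Lemma 2.2, it is continuous on $(-1,1)\times[0,\infty)$.

### C. The algorithm

Fix $\eta\in(0,1/2)$. By Lemma 2.2(iii), we can choose $T$ so that
$$F_\kappa(\lambda^{1/3}T)\ge(1-\varepsilon)c(\kappa)\lambda^{1/3}T\qquad(\lambda\ge\eta,\ |\kappa|\le\kappa_*).\tag{5}$$
Define
$$r(x,\lambda)=\frac1{T|\gamma|}\int_\gamma\chi(x,\gamma(s))\,b_{\kappa(s)}(\lambda)\,ds,\qquad t=\frac{3(\Lambda+\varepsilon)}{2(1-\varepsilon)^2}.$$
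Choose an integer $J$ so large that $\tau=t/J$ satisfies $\tau\sup r\le\varepsilon$. The RANDOM-LOOP ALGORITHM has three stages.

(i) *Padding.* Draw a Poisson variable $M$ of mean $an$. Take the first $M$ terms of $p_1,p_2,\dots$, extending the sample if needed, and add an independent Poisson process of intensity $n(\lambda_0-af)$. The result is a Poisson process $\Pi$ of intensity $n\lambda_0$, which contains $P$ w.h.p. Put $S_0=\Pi$.

(ii) *Phases $m=1,\dots,J$.* Draw an independent Poisson process $G_m$ of rigid motions, with intensity $\tau n^{2/3}\nu/|\gamma|$. For each $g\in G_m$, go once around $g\gamma$. In its $j$-th box, use (P2) to visit
$$g\Phi_j\big(\mathrm{Sel}_{\kappa_j}((g\Phi_j)^{-1}S_{m-1})\big).$$
At the end of the phase, obtain $S_m$ by deleting all selected points from $S_{m-1}$.

(iii) *Cleanup.* Visit $S_J$ by the passes of Lemma 2.9 below. Visit any target that still remains individually, and close the tour.

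The output is always a Dubins tour through $P$. For a finite set $A$, we write $S_m(A)$ for the result of the first $m$ phases when $S_0=A$. Define
$$q_0=1,\qquad q_m(x)=q_{m-1}(x)\,e^{-\tau r(x,\lambda_{m-1}(x))},\qquad\lambda_m=\lambda_0q_m.\tag{6}$$
The central fact is that nearby points survive almost independently, even when they lie in one thin box.

*Lemma 2.7: (Asymptotic independence)* Fix $m\le J$, $k\ge1$ and $C>0$. Uniformly over sets $X=\{x_1,\dots,x_k\}$ whose pairwise distances lie in $[n^{-1/2},C\ell]$,
$$\Pr[X\subset S_m(\Pi\cup X)]=q_m(x_1)^k+o(1).$$

*Proof:* We use induction on $m$, for all $k$ and $C$ at once. The case $m=0$ is trivial. Put $q=q_{m-1}(x_1)$ and $\lambda=\lambda_{m-1}(x_1)$.

*Step 1: the boxes that meet $X$.* By (P1), the motions $g$ for which $x_i$ lies in a box of $g\gamma$ have $\nu$-measure $O(\ell^2)$. So the expected number of boxes of phase $m$ that meet $X$ is $O(1)$.

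Let $i\ne i'$. Fix $g^{-1}x_i$ and vary the angle $\theta$ of $g$. Then $g^{-1}x_{i'}$ moves on a circle of radius $d\in[n^{-1/2},C\ell]$. This circle meets $O(1)$ boxes, each in a set of angles of measure $O(\sqrt{\ell^2/d})=o(1)$. Therefore
$$\nu\{g:\ x_i\text{ and }x_{i'}\text{ both lie in boxes of }g\gamma\}=o(\ell^2).\tag{7}$$

Next, consider the motions that put $x_i$ in a box whose axis is within angle $\sqrt\ell$ of a given line. They have measure $O(\ell^{5/2})$. By the Mecke formula, the expected number of pairs of boxes from different copies that both meet $X$ and make an angle below $\sqrt\ell$ is $O(\sqrt\ell)$. Two boxes at a larger angle overlap in area $O(\ell^{7/2})=o(1/n)$.

Thus, with probability $1-o(1)$, each box that meets $X$ contains exactly one point of $X$, and these boxes overlap pairwise in area $O(\ell^{7/2})$. Condition on such a realization of $G_m$, with at most $B$ boxes meeting $X$. The last restriction excludes probability $O(1/B)$, and we let $B\to\infty$ after $n\to\infty$. Let $V$ be the union of these boxes. Its area is $O(1/n)$.

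*Step 2: the survivors in $V$.* Let $\mathcal E$ be the event $X\subset S_{m-1}(\Pi\cup X)$, and put
$$Y=\big(S_{m-1}(\Pi\cup X)\cap V\big)\setminus X .$$
The process $\Pi$ and the earlier phases are independent of $G_m$. By the Mecke formula, the $j$-th factorial moment density of $Y$ on $\mathcal E$ is
$$\varrho_j(y)=\prod_{l=1}^jn\lambda_0(y_l)\cdot\Pr\big[X\cup y\subset S_{m-1}(\Pi\cup X\cup y)\big],\qquad y\in V^j,$$
with $\varrho_0=\Pr[\mathcal E]$.

A disc of radius $n^{-1/2}$ meets $V$ in area $O(\ell^2n^{-1/2})=o(1/n)$. So the induction hypothesis, with a larger $C$, applies to $X\cup y$ for all $y$ outside a set of measure $o(n^{-j})$. Hence
$$\epsilon_j:=\int_{V^j}\big|\varrho_j-q^k(n\lambda)^j\big|\to0\quad\text{for each }j\ge0 .$$
Also $\epsilon_j\le C_1^j$, for a constant $C_1$ that may depend on $B$.

By inclusion–exclusion, the density of the event "$\mathcal E$ holds and $Y=y$" is
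$$\sum_{l\ge0}\frac{(-1)^l}{l!}\int_{V^l}\varrho_{j+l}(y,y')\,dy' .$$
Compare the law of $Y$ restricted to $\mathcal E$ with $q^k$ times the Poisson law of intensity $n\lambda$ on $V$. Their total variation distance is at most $\sum_j2^j\epsilon_j/j!$, which is $o(1)$ by dominated convergence.

*Step 3: survival in phase $m$.* Pull a Poisson process of intensity $n\lambda$ on $V$ back to $K$ through each box. By (P1) and the bound on overlaps, the results are within $o(1)$ in total variation of independent copies of $\Pi_\lambda$.

Put $\beta_g(x)=\beta_{\kappa_j}(\lambda,(g\Phi_j)^{-1}x)$ if $x$ lies in the $j$-th box of $g\gamma$, and $\beta_g(x)=0$ if it lies in none. By Step 2, the conditional probability that $X\subset S_m(\Pi\cup X)$ is
$$q^k\prod_{g\in G_m}\prod_{i=1}^k(1-\beta_g(x_i))+o(1).$$
Average over $G_m$, using its Laplace functional and (7). We get
$$q^k\exp\Big(-\frac{\tau n^{2/3}}{|\gamma|}\sum_i\int\beta_g(x_i)\,d\nu(g)\Big)+o(1).$$
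Finally, (P1) and a Riemann sum of mesh $T\ell$ give
$$\int\beta_g(x_i)\,d\nu=\frac1n\sum_j\big[\chi(x_i,\gamma(s_j))\,b_{\kappa_j}(\lambda)+o(1)\big]=\frac{|\gamma|}{n^{2/3}}\big(r(x_1,\lambda)+o(1)\big).$$
By (6), this completes the induction. ∎

The cleanup needs the remaining points to be sparse everywhere. Call the squares of the grid of side $\delta_n=n^{-2/5}$ *cells*.

*Lemma 2.8: (Points left after the last phase)* W.h.p., every cell contains at most $2\eta n\delta_n^2$ points of $S_J$.

*Proof:* We first show that $\lambda_J\le\eta$. Suppose that $\lambda_J(x)>\eta$. Then $\lambda_m(x)>\eta$ for all $m$, and (4) and (5) give $r(x,\lambda_m)\ge(1-\varepsilon)w_\gamma\lambda_m^{-2/3}$ at $x$. Since $1-e^{-y}\ge(1-\varepsilon)y$ for $0\le y\le\varepsilon$,
$$\lambda_{m-1}^{2/3}-\lambda_m^{2/3}=\lambda_{m-1}^{2/3}\big(1-e^{-2\tau r(x,\lambda_{m-1})/3}\big)\ge\tfrac23(1-\varepsilon)^2\tau w_\gamma .$$
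Summing over $m$ and using Lemma 2.6(i) gives
$$\lambda_0^{2/3}-\lambda_J^{2/3}\ge(\Lambda+\varepsilon)w_\gamma\ge\lambda_0^{2/3},$$
a contradiction.

Let $Z$ be the number of points of $S_J$ in a given cell. The Mecke formula and Lemma 2.7 with $k=1$ give $\mathrm EZ\le(\eta+o(1))n^{1/5}$, uniformly over cells.

It remains to prove concentration. Boxes have diameter $O(\ell)$, and $J$ is fixed. So $Z$ is determined by the points of $\Pi$ in a disc of radius $O(\ell)$, together with the motions that have a box meeting this disc. These points and motions, the latter marked by their phases, form a Poisson process $\Xi$ of total intensity $O(n^{1/3})$.

Call a configuration *good* if each of its boxes contains at most $\log^2n$ of its points, and each of its points lies in at most $\log^2n$ of its boxes. Subsets of good configurations are good. By the Mecke formula and Poisson tail bounds, $\Xi$ is good except with probability $e^{-\Omega(\log^2n)}$.

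Delete one point or motion from a good configuration, and let $d_m$ be the number of points whose membership in $S_m$ changes. A box changes its selection only if it contains a changed point or belongs to the deleted motion. Thus
$$d_0\le1,\qquad d_m\le(1+\log^4n)\,d_{m-1}+O(\log^2n).$$
So $Z$ changes by at most some $\Delta=(\log n)^{O(1)}$. Define
$$\tilde Z(\Xi)=\min\{Z(\Xi')+\Delta\,|\Xi\setminus\Xi'|:\ \Xi'\subset\Xi,\ \Xi'\text{ good}\}.$$
This function equals $Z$ on good configurations, and it changes by at most $\Delta$ when an element is added to any configuration. Both $Z$ and $\tilde Z$ lie in $[0,\Delta|\Xi|]$, so $\mathrm E\tilde Z=\mathrm EZ+o(1)$.

For such a function of a Poisson process of total intensity at most $I$, Wu's inequality [18, Proposition 3.1] states that
$$\Pr[\tilde Z>\mathrm E\tilde Z+y]\le\exp\Big(-\frac y{2\Delta}\log\Big(1+\frac y{\Delta I}\Big)\Big).$$
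With $y=\eta n^{1/5}/2$ and $I=O(n^{1/3})$, the bound is $\exp(-n^{1/15-o(1)})$. A union bound over the $O(n^{4/5})$ cells meeting $2\mathcal Q$ finishes the proof. ∎

### D. A bound on the length of the solution

*Lemma 2.9: (Length of the cleanup)* There is a constant $C_{\mathcal Q}$, depending only on $\mathcal Q$, such that w.h.p. the passes constructed below visit all of $S_J$ and have total length at most $C_{\mathcal Q}\,\eta^{2/3}n^{2/3}$.

*Proof:* Let $2\mathcal Q$ lie in the disc of radius $R$ about the origin. For $1\le N\le n$, put $L=N^{-1/3}$. A *pass at level $N$* is constructed as follows.

Choose a line with uniform direction and with signed distance from the origin uniform in $[-R-1,R+1]$. Choose $z$ uniformly in $[0,3L]$. In coordinates along and across the line, form the rectangles
$$[z+3jL,\ z+(3j+1)L]\times[-L^2/4,L^2/4],\qquad j\in\mathbb Z .$$
From each rectangle that contains remaining points, collect one chosen uniformly at random.

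A point $(x,y)$ in a rectangle is reached by a piecewise parabolic bump supported on $[x-L,x+L]$, with second derivative $\pm4y/L^2\in[-1,1]$. These supports do not overlap. So a pass, including the connection to the next one, has length $O(R+1)$.

W.h.p., every square of the grid of side $n^{-0.52}$ contains at most 100 points of $\Pi$. Indeed, there are $O(n^{1.04})$ relevant squares, and each fails with probability $O(n^{-4})$. Assume this event and that of Lemma 2.8. Let $\mathcal I(N)$ be the statement that each cell contains at most $N\delta_n^2$ remaining points. Then $\mathcal I(2\eta n)$ holds at the start.

We claim that, if $\mathcal I(N)$ holds and $N\ge n/(2\log^3n)$, a pass at level $N$ collects any given remaining point $p$ with probability at least $\alpha N^{-2/3}$. Here $\alpha>0$ depends only on $R$.

For every direction, $p$ lies in a rectangle with probability $L^2/(12(R+1))$. Given this event, the direction is therefore still uniform. Another point $p'$ can share the rectangle only if $|p-p'|\le2L$, and it does so with probability at most $\min(1,L^2/|p-p'|)$. Sum these bounds over dyadic annuli around $p$.

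- Distances below $n^{-0.52}$ contribute at most 900.
- Distances between $n^{-0.52}$ and $\delta_n$ contribute $O(n^{1.04}\delta_nL^2)=o(1)$.
- Distances between $\delta_n$ and $2L$ contribute $O(NL^3)=O(1)$, by $\mathcal I(N)$.

The expected number of competitors of $p$ is thus bounded by an absolute constant. Jensen's inequality proves the claim.

The rectangles are $2L$ apart, so a pass collects at most one point from each cell. While a cell holds more than $N\delta_n^2/2$ points, each pass therefore removes one of them with probability at least $\alpha N^{1/3}\delta_n^2/2$. Make $\lceil4N^{2/3}/\alpha\rceil$ independent passes. By comparison with a binomial variable, the cell remains above this threshold with probability at most $\exp(-N\delta_n^2/4)$. So $\mathcal I(N/2)$ then holds, except with probability $\exp(-n^{1/5-o(1)})$.

Start at $N=2\eta n$ and halve in this way until $N\le n/\log^3n$. Summing a geometric series shows that this takes $O((\eta n)^{2/3}/\alpha)$ passes. At the final level, make $\lceil4\alpha^{-1}N^{2/3}\log n\rceil=o(n^{2/3})$ further passes. Each of the $O(n)$ remaining points escapes them with probability at most $n^{-4}$. ∎

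Let $\mathrm L_{\mathrm{RLA},\rho}(P)$ be the length of the tour produced by the algorithm. In counting operations, we give unit cost to real arithmetic, to elementary functions, to sampling from the distributions used above, and to evaluating the charts $\Phi_j$ and their inverses.

*Theorem 2.10: (Approximation ratio)* Let $f$ be a density that is continuous on a compact convex region and zero outside it, and let $\rho,\varepsilon>0$. The parameters of the RANDOM-LOOP ALGORITHM can be chosen, depending only on $f,\rho,\varepsilon$, so that w.h.p.
$$\mathrm L_{\mathrm{RLA},\rho}(P)\le\big(\tfrac32\Lambda_\rho(f)+\varepsilon\big)n^{2/3}\qquad\text{and}\qquad \mathrm L_{\mathrm{RLA},\rho}(P)\le\big(\tfrac32+\varepsilon\big)\mathrm{DTSP}_\rho(P).$$
The expected number of operations is $O(n^2)$.

*Proof:* Run the construction with a parameter $\varepsilon'$ in place of $\varepsilon$. The total number of copies of $\gamma$ is Poisson with mean $tn^{2/3}/|\gamma|$. By (P2) and Lemma 2.6(ii), each copy costs at most $(1+\varepsilon'+o(1))|\gamma|$, including the connection to the next. With Lemma 2.9, w.h.p.
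$$\frac{\mathrm L_{\mathrm{RLA},1}(P)}{n^{2/3}}\le\frac32\cdot\frac{(1+\varepsilon')(\Lambda+\varepsilon')}{(1-\varepsilon')^2}+C_{\mathcal Q}\,\eta^{2/3}+o(1).$$
Taking $\varepsilon'$ and $\eta$ small gives the first inequality. Theorem 2.5 and $\Lambda>0$ then give the second.

There are $O(n)$ boxes and $O(n)$ points in expectation, so assigning points to boxes costs $O(n^2)$. The feasibility of a set is tested in polynomial time by propagating the interval of attainable slopes from point to point. The number of points in a box is dominated by a Poisson variable of bounded mean, so trying all subsets has expected cost $O(1)$ per box. The cleanup makes $O(n^{2/3})$ passes, each of expected cost $O(n\log n)$. ∎

### E. Explicit constants for a rectangle

Theorem 2.10 does not require the value of $c$. To compare it with (1), we need an estimate of $c(0)$.

*Lemma 2.11: (Rate along a line)* $1/c(0)\le1.061$.

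*Proof:* We move from left to right through a Poisson process of intensity one, keeping an interval of attainable slopes at the current point. We start at the origin with the interval $\{0\}$ and always take the leftmost reachable point.

Suppose that the current interval is $[-d/2,d/2]$, after a shear. At horizontal distance $x$, the reachable heights form an interval of length $Z=dx+x^2$. The next step $x$ therefore solves $dx^2/2+x^3/3=E$, where $E$ is a standard exponential variable. The new point lies $z=UZ$ above the lowest reachable height, where $U$ is uniform on $[0,1]$. The variables $E$ and $U$ are independent of each other and of the past.

If $z\le x^2$, start with the lowest slope, and use $v''=-1$ followed by $v''=1$ on a final stretch of length $\sqrt z$. If $z>x^2$, use $v''=1$ throughout, with the appropriate initial slope. In both cases the final slope is
$$-\frac d2+\frac zx-x\Big(1-\frac{\sqrt z}x\Big)_+^2 .$$
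By reflection, the negative of this expression, with $Z-z$ in place of $z$, is also attainable. By convexity, so is every slope between the two. Since $Z\ge x^2$, this interval has length
$$x\Big[1-\Big(1-\frac{\sqrt z}x\Big)_+^2-\Big(1-\frac{\sqrt{Z-z}}x\Big)_+^2\Big]\ge\zeta x,\qquad\zeta=2\big(\sqrt U+\sqrt{1-U}-1\big).$$
We keep its central part of length $\zeta x$. Direct integration gives $\mathrm E\zeta=2/3$ and $\mathrm E\zeta^2=\pi-8/3<0.475$.

Put $\hat x=(3E)^{1/3}$. We claim that
$$x\le\hat x-\frac{4d}9+\frac{d^2}{8\hat x}.\tag{8}$$
With $y=x/\hat x\in(0,1]$, we have $d/\hat x=2(1-y^3)/(3y^2)$. The right side of (8) minus the left side equals $\hat x(1-y)/(54y^4)$ times
$$3+3y-13y^2-19y^3+35y^4-3y^5 .$$
Dividing this polynomial by $(y-0.68)^2$ gives the quotient $-3y^3+30.92y^2+24.4384y+5.938816$ and the remainder $(0.2538\ldots)-(0.2235\ldots)y$. Both are positive on $[0,1]$, which proves (8).

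We have
$$\mathrm E\hat x=3^{1/3}\Gamma(4/3)<1.288,\qquad \mathrm E\hat x^{-1}=3^{-1/3}\Gamma(2/3)<0.939 .$$
The ratio $\mathrm E[x^2\mid d]/\mathrm E[x\mid d]$ is twice the mean of the density proportional to $e^{-dx^2/2-x^3/3}$ on $(0,\infty)$. It decreases in $d$, so it is at most $3^{1/3}\Gamma(5/3)/\Gamma(4/3)<1.459$. By (8), the mean $m_i$ of the $i$-th step satisfies
$$m_{i+1}\le1.288-\Big(\frac8{27}-\frac{0.939\cdot0.475\cdot1.459}8\Big)m_i\le1.288-0.214\,m_i .$$
Summation gives $\sum_{i\le k}m_i\le1.061k+O(1)$.

Choosing slopes backwards produces a graph through the first $k$ points. By reflection symmetry, the midpoints of the slope intervals form a martingale. Its increments, the steps and the interval lengths all have bounded second moments. By Kolmogorov's inequality, the largest slope on the graph is $O(\sqrt k)$ in probability, and so the final height is $O(k^{3/2})$. The graph can thus return to height and slope zero within a further distance that is $O(k^{3/4})$ in probability.

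Let $\mu>1.061$. By Markov's inequality, a $0$-feasible $k$-set on $[0,\mu k]$ exists with probability bounded away from zero. By Kingman's subadditive ergodic theorem, the largest size of such a set, divided by $\mu k$, tends to $c(0)$ almost surely. Hence $c(0)\ge1/\mu$. ∎

*Theorem 2.12: (Uniform targets)* Let $P$ be uniform in a $W\times H$ rectangle, and fix $\rho>0$. For a suitable choice of the parameters, w.h.p.
$$0.97\le\frac{\mathrm{DTSP}_\rho(P)}{(\rho WH)^{1/3}n^{2/3}}\le\frac{\mathrm L_{\mathrm{RLA},\rho}(P)}{(\rho WH)^{1/3}n^{2/3}}\le1.6\Big(1+\frac{7\pi\rho}{3W}\Big).$$

*Proof:* Lemmas 2.3 and 2.11 give $\Lambda\le1.061(WH)^{1/3}(1+7\pi/(3W))$. Since $1.5\cdot1.061<1.6$, the upper bound follows from Theorem 2.10.

For the lower bound, suppose that some tour has length at most $bn^{2/3}$, and cover it by consecutive pieces of length $h$. By Lemma 2.4, the targets lie on arcs of a list of $O(n/\log^2n)$ windows, one arc for each entry. Their widths $T_i$ sum to at most $(b+o(1))n$. There are $e^{o(n)}$ such lists.

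Fix a list. For given $k_i$ with sum $n$, there are $n!$ ways to arrange the targets into ordered groups of sizes $k_i$. In window coordinates, each target has density at most $(1+h)/(nWH)$. By Lemma 2.1 and the multinomial theorem, the list covers $P$ with probability at most
$$n!\Big(\frac{4(1+h)}{nWH}\Big)^n\sum_{\sum k_i=n}\prod_i\frac{T_i^{3k_i}}{(3k_i)!}\le n!\Big(\frac{4(1+h)}{nWH}\Big)^n\frac{(\sum_iT_i)^{3n}}{(3n)!}\le\Big(\frac{4e^2b^3}{27WH}+o(1)\Big)^n .$$
The union bound over lists is exponentially small when $b<3(2e)^{-2/3}(WH)^{1/3}$. Finally, $3(2e)^{-2/3}>0.97$. ∎

## III. CONCLUSIONS

For a fixed turning radius and a density that is continuous on a compact convex region and zero outside it, the linear program (3) determines the optimal Dubins tour length asymptotically within a factor $3/2$. The RANDOM-LOOP ALGORITHM achieves the ratio $3/2+\varepsilon$ with high probability.

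The guarantee is asymptotic in $n$, and the algorithm uses knowledge of the density. Its template is obtained once, by a separation argument, and we have not bounded its size in terms of $\varepsilon$. We also do not prove that $\mathrm{DTSP}_\rho(P)/n^{2/3}$ converges, or that $3/2$ is the best ratio achievable in polynomial time.
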